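# Total variation need not preserve contours in photoacoustic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux, Bonnefond, Haberkorn and Privat recover the optical coefficients of a tissue by minimizing a least squares functional. They penalize the diffusion coefficient $D$ by its total variation, which is expected to preserve contours. This article shows that their minimizers need not do so. We work in dimension three, with sources that are $H^1$ in time and with $D^{\max}/D^{\min}$ below a constant depending on the domain. To every minimizer we attach the time correlation $N$ of the normal fluxes of the fluence and of its adjoint state. Where $N>0$, the optimal $D$ is Hölder continuous. Around an isolated interior group of level surfaces on which $N<0$, it takes finitely many values. We then construct a rotation invariant experiment with a weak spherical inclusion and a regularization parameter proportional to its contrast. If the inclusion is more diffusive than the background, every global minimizer is continuous, even for exact data. If it is less diffusive, every global minimizer is piecewise constant, even when the inclusion is slightly smoothed.

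**Keywords:** Photoacoustic tomography; optimal control; total variation; jump set.

**AMS classification:** 49J20, 49N60, 49Q20, 35R30

## 1 Introduction

In photoacoustic tomography, light diffuses through a tissue, part of it is absorbed, and the resulting expansion emits a sound wave that is recorded outside the body. One wants to recover the absorption coefficient $\mu$ and the diffusion coefficient $D$. Their discontinuities are of particular interest, since they mark the boundaries between tissues.

Bergounioux, Bonnefond, Haberkorn and Privat [4] model the experiment by a diffusion equation coupled to a wave equation, and treat $(\mu,D)$ as a control. They prove that an optimal control exists and derive first order conditions. Uniqueness and stability questions are pursued in [5]. The total variation of $D$ is penalized for two reasons [4, Section 3.1]: it gives compactness, and it is expected to preserve contours. One would therefore like to improve the existence theorem into a statement that a sharp inclusion has a sharp reconstruction. We show that no general statement of this kind holds.

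Three lines of earlier work bear on the question.

- *Denoising.* Total variation denoising creates no new jumps [6, 9, 19], and it preserves Hölder continuity [7]. We borrow from [6, 7] the idea of comparing the curvatures of two level surfaces.

- *Linear inverse problems.* Under a source condition, the level sets of the reconstructions converge in the Hausdorff sense [8, 15]. In the plane, De Castro, Duval and Petit [12] prove that, under a non-degenerate source condition and at low noise, a superposition of simple shapes is reconstructed as a superposition of the same number of shapes. This is the closest positive result. It is insensitive to the sign of the image.

- *Control of a leading coefficient.* Existence and optimality conditions with a total variation penalty are studied in [1, 11]. The perimeter penalized design problem of [2] allows only two values, so its interfaces are sharp by assumption.

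In the present problem the outcome depends on a sign. Theorem 3.1 applies in dimension three, under hypotheses (H1) and (H2) below, to arbitrary data and open sets of detectors. It shows that an optimal $D$ is Hölder continuous wherever a flux correlation $N$ is positive. It also shows that $D$ takes finitely many values around any isolated interior group of level surfaces on which $N$ is negative.

Theorem 4.1 realizes both cases in one rotation invariant experiment, with a uniform absorption equal to its lower bound. For a suitable ball $B_R$, a small contrast $\eta>0$ and a regularization parameter $\lambda\eta$, with $\lambda$ fixed below a threshold, it gives the following.

| True diffusion coefficient | Every global minimizer is |
|---|---|
| $D_0+\eta\mathbf 1_{B_R}$ | continuous |
| $D_0-\eta\mathbf 1_{B_R}$, or a smooth function close to it | piecewise constant |

Both conclusions survive small perturbations of the data. For the sharp inclusions, the linearized problem recovers the contour exactly with either sign. The loss of the contour is thus a nonlinear effect, although it occurs at arbitrarily weak contrast.

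Section 2 recalls the model and its derivatives. Section 3 describes the contours of an optimal control, and Section 4 contains the example.

## 2 The photoacoustic model

### 2.1 The direct problem

Let $\Omega\subset\subset\mathcal B$ be bounded connected open subsets of $\mathbb R^3$ with $C^1$ boundaries. Let $\omega\subset\mathcal B\setminus\Omega$ be open, and set $Q=(0,T)\times\Omega$ and $\mathcal H=L^2((0,T)\times\omega)$. The Grüneisen coefficient $\Gamma$ is bounded, and the sound speed $v_s$ lies between two positive constants. For $k=1,\dots,s$, the fluence $I_k$ and the time-integrated pressure $p_k$ solve
$$
\begin{aligned}
\mathcal LI_k:=\nu^{-1}\partial_tI_k+\mu I_k-\operatorname{div}(D\nabla I_k)&=S_k&&\text{in }Q,\\
\partial_t^2p_k-\operatorname{div}(v_s^2\nabla p_k)&=\mathbf 1_\Omega\Gamma\mu I_k&&\text{in }(0,T)\times\mathcal B,
\end{aligned}
$$
with zero initial and Dirichlet data.

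A pair $(\mu,D)$ is admissible if $0<\mu^{\min}\le\mu\le\mu^{\max}$ and $0<a\le D\le b$, where $a=D^{\min}$ and $b=D^{\max}$. For $\alpha\ge0$, $\beta>0$ and a bounded invertible operator $B$ on $L^2(\Omega)$, the problem of [4] is
$$
(\mathcal P)\qquad\min\ \mathcal F(\mu,D)+\alpha\|B\mu\|_{L^2(\Omega)}^2+\beta\,TV(D),\qquad \mathcal F=\frac12\sum_k\|p_k-p_k^{\rm obs}\|_{\mathcal H}^2 .
$$
It has a solution by [4, Theorem 3.1]. Total variations and perimeters $P(E)$ are relative to $\Omega$.

Let $C_\Omega<\infty$ be the norm on $L^8(\Omega)^3$ of $G\mapsto\nabla\Delta^{-1}\operatorname{div}G$, with Dirichlet conditions. We assume throughout that
$$
\text{(H1)}\quad S_k\in L^\infty(Q)\cap H^1(0,T;L^2(\Omega)),\qquad\qquad\text{(H2)}\quad C_\Omega\,\frac{b-a}{b+a}<1 .
$$

### 2.2 Sensitivity analysis

Given $z_k\in\mathcal H$, define the adjoint states by
$$
\begin{aligned}
\partial_t^2Y_k-\operatorname{div}(v_s^2\nabla Y_k)&=\mathbf 1_\omega z_k,\\
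-\nu^{-1}\partial_tq_k+\mu q_k-\operatorname{div}(D\nabla q_k)&=\Gamma\mu Y_k,
\end{aligned}
$$
with zero final and Dirichlet data. Unless stated otherwise, $z_k$ is the residual $p_k-p_k^{\rm obs}$. We abbreviate $L^2(0,T;X)$ to $L^2X$.

**Lemma 2.1.** *Uniformly over admissible pairs, $\|I_k\|_{L^\infty(Q)}\le C$, and*
$$
\|\operatorname{div}(D\nabla u)\|_{L^2L^6}+\|\nabla u\|_{L^2L^8}\le\begin{cases}C&\text{for }u=I_k,\\ C\|z_k\|_{\mathcal H}&\text{for }u=q_k.\end{cases}
$$

*Proof.* The first bound is the maximum principle. The wave energy estimate bounds $Y_k$ in $C([0,T];H^1_0)\cap C^1([0,T];L^2)$. Hence both parabolic equations have a source in $H^1(0,T;L^2)\cap L^2L^6$.

Differentiating in time and using the energy estimate bounds $u$ and $\partial_tu$ in $L^2H_0^1\subset L^2L^6$. The equation then bounds $\operatorname{div}(D\nabla u)$ in $L^2L^6$. Finally $L^6\subset W^{-1,8}$, and by (H2) a Neumann series around $\frac{a+b}2\Delta$ inverts $\operatorname{div}(D\nabla\cdot):W_0^{1,8}\to W^{-1,8}$. □

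The states depend smoothly on $D\in L^\infty$. Their derivatives in a direction $\xi$ satisfy
$$
\mathcal L\dot I_k=\operatorname{div}(\xi\nabla I_k),\qquad\mathcal L\ddot I_k=2\operatorname{div}(\xi\nabla\dot I_k).
$$
Integration by parts gives $\langle\dot p_k,z_k\rangle_{\mathcal H}=-\int_Q\xi\nabla I_k\cdot\nabla q_k$ for any $z_k$, and a similar formula for $\ddot p_k$. Consequently
$$
\mathcal F'[\xi]=\int_\Omega g\,\xi,\qquad g=-\sum_k\int_0^T\nabla I_k\cdot\nabla q_k\,dt,\tag{2.1}
$$
$$
\mathcal F''[\xi]=\sum_k\Big(\|\dot p_k\|_{\mathcal H}^2-2\int_Q\xi\,\nabla\dot I_k\cdot\nabla q_k\Big).\tag{2.2}
$$
Lemma 2.1 and duality yield
$$
\|g\|_{L^4}\le C\sum_k\|z_k\|_{\mathcal H},\qquad\|\dot p_k\|_{\mathcal H}\le C\|\xi\|_{L^{4/3}}.\tag{2.3}
$$
Since $I_k$ is bounded and $L^{3/2}\subset H^{-1}$, the energy estimates also give
$$
\|p_k(\mu,D)-p_k(\mu',D')\|_{\mathcal H}\le C\big(\|\mu-\mu'\|_{L^{3/2}}+\|D-D'\|_{L^\infty}\big).\tag{2.4}
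$$

## 3 The contours of an optimal control

In this section $(\mu,D)$ is a solution of $(\mathcal P)$, $f=g/\beta$, and $M$ is an upper bound for $\|f\|_{L^4}$.

### 3.1 First order conditions and level sets

By convexity of $TV$, every admissible $D'$ satisfies
$$
\int_\Omega f(D'-D)+TV(D')-TV(D)\ge0.\tag{3.1}
$$
For $a<\tau<b$, let $E_\tau=\{D>\tau\}$. The next lemma is standard; compare [8, 15].

**Lemma 3.1.** *Every $E_\tau$ minimizes $\mathcal E(E)=P(E)+\int_Ef$ among subsets of $\Omega$. There are $c,r_1>0$, depending only on $\Omega$ and $M$, with the following property. If $E$ is $E_\tau$ or $\Omega\setminus E_\tau$, if $x\in\overline\Omega$, and if $|E\cap B_r(x)|>0$ for all $r>0$, then*
$$
|E\cap B_r(x)|\ge cr^3\qquad(r\le r_1).\tag{3.2}
$$
*In particular $P(E_\tau)\ge c$ whenever $0<|E_\tau|<|\Omega|$.*

*Proof.* Take $D'=a+(b-a)\mathbf 1_E$ in (3.1). The coarea formula gives $\int_a^b\mathcal E(E_\tau)\,d\tau\le(b-a)\mathcal E(E)$. So almost every $E_\tau$ is a minimizer. All of them are, by lower semicontinuity, since $E_\sigma\to E_\tau$ as $\sigma\downarrow\tau$.

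Put $m(r)=|E\cap B_r(x)|$. Compare $E$ with $E\setminus B_r(x)$ and use the relative isoperimetric inequality in $\Omega$. For almost every small $r$,
$$
c\,m^{2/3}\le P(E\cap B_r(x))\le2m'+Mm^{3/4}.
$$
Absorbing the last term and integrating proves (3.2). The perimeter bound follows from (3.2) and the isoperimetric inequality. □

By Hölder's inequality, the level sets belong to the class of sets $E$ such that
$$
P(E;B_r)\le P(E';B_r)+CMr^{9/4}\quad\text{whenever }E\triangle E'\subset\subset B_r\subset\Omega .
$$
We use the following form of Tamanini's regularity and compactness theory for this class in $\mathbb R^3$ [18].

**(R)** *Each set in the class has an open representative whose boundary in $\Omega$ is a $C^{1,1/8}$ surface. Near each boundary point the set is a subgraph, with radius and $C^{1,1/8}$ norm controlled by $M$ and the distance to $\partial\Omega$. The class is closed under $L^1$ convergence, and such convergence implies local convergence of the boundaries as $C^1$ graphs.*

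Let $\Sigma$ be the closure in $\Omega$ of $\bigcup_\tau\partial E_\tau$. Outside $\Sigma$, the function $D$ is locally constant.

### 3.2 Continuity of the normal flux

We need a gradient estimate that allows infinitely many, possibly touching, interfaces. Its proof follows the laminate method of [10, 13].

**Proposition 3.1.** *Let $\Omega'\subset\subset\Omega$. There are $r_0,C>0$ and $\gamma\in(0,1/9]$, depending only on $\Omega,\Omega',M,a,b$, such that the following holds.*

*i) On the $2r_0$-neighborhood of $\Sigma\cap\Omega'$ there is a unit vector field $n$, with $\|n\|_{C^{1/9}}\le C$, that agrees with the outer normal of every $E_\tau$.*

*ii) If $u\in H_0^1(\Omega)$ and $F=-\operatorname{div}(D\nabla u)\in L^6(\Omega)$, then*
$$
U[u]:=\nabla u+(D-1)(n\cdot\nabla u)\,n
$$
*satisfies $\|U[u]\|_{C^\gamma}\le C\|F\|_{L^6}$ on the $r_0$-neighborhood of $\Sigma\cap\Omega'$.*

The normal component of $U[u]$ is the flux $D\partial_nu$. Its tangential part is that of $\nabla u$.

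*Proof.* **Step 1: the normals.** Let $\sigma\le\tau$, and let $x\in\partial E_\sigma$ and $y\in\partial E_\tau$ be close, with outer normals $n_\sigma\ne n_\tau$. Let $\rho\ge|x-y|^{8/9}$ be small and positive, and set
$$
x^*=x+\rho\,\frac{n_\sigma-n_\tau}{|n_\sigma-n_\tau|}.
$$
Then $(x^*-x)\cdot n_\sigma=-(x^*-x)\cdot n_\tau=\rho|n_\sigma-n_\tau|/2$. If $|n_\sigma-n_\tau|\ge C\rho^{1/8}$ with $C$ large, (R) places $x^*$ in $E_\tau\setminus\overline{E_\sigma}$. This is impossible because $E_\tau\subset E_\sigma$.

Hence $|n_\sigma-n_\tau|\le C|x-y|^{1/9}$. Extending this Hölder field and normalizing it proves i).

**Step 2: approximation by a laminate.** Fix a ball $B_r(x)$ in the neighborhood of i), and let $e=n(x)$. By (R) and i), each $E_\tau$ differs in this ball from a half-space $H_\tau$ with outer normal $e$ by a set of measure at most $Cr^{3+1/9}$. We may choose $H_\tau$ to have the same volume in the ball as $E_\tau$. The function $\tilde D=a+\int_a^b\mathbf 1_{H_\tau}d\tau$ depends only on the coordinate along $e$, takes values in $[a,b]$, and satisfies
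$$
\int_{B_r(x)}|D-\tilde D|\le Cr^{3+1/9}.\tag{3.3}
$$
Let $v$ solve $\operatorname{div}(\tilde D\nabla v)=0$ in $B_{r/2}(x)$ with $v=u$ on the boundary, and put $V=\nabla v+(\tilde D-1)(\partial_ev)e$. Write $\|\cdot\|_{(r)}$ for the root mean square over $B_r(x)$.

Meyers' estimate [16] gives an exponent $p>2$ for which the averaged $L^p$ norm of $\nabla u$ on $B_{r/2}(x)$ is at most $C(\|\nabla u\|_{(r)}+r^{1/2}\|F\|_{L^6})$. Combine this with (3.3), Hölder's inequality and the energy estimate for $u-v$. With $U=U[u]$, we get for some $\theta>0$
$$
\|U-V\|_{(r/2)}\le Cr^\theta\big(\|U\|_{(r)}+\|F\|_{L^6}\big).\tag{3.4}
$$

All derivatives of $v$ in directions orthogonal to $e$ solve the same equation as $v$. Denoting these directions by a prime, we also have
$$
\partial_e(V\cdot e)=-\tilde D\Delta'v,\qquad\partial_e\nabla'v=\tilde D^{-1}\nabla'(V\cdot e).
$$
By Caccioppoli's inequality, all tangential derivatives of $V$ are therefore locally in $H^1$, and so they are locally bounded. The two identities then bound $\nabla V$. Every constant vector $c$ is the field $V$ of some solution, which we may subtract from $v$. Thus
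$$
r\|\nabla V\|_{L^\infty(B_{r/4}(x))}\le C\min_c\|V-c\|_{(r/2)}.\tag{3.5}
$$

**Step 3: iteration.** Let $U_r$ be the mean of $U$ on $B_r(x)$, and let $\Phi(r)=\|U-U_r\|_{(r)}$. For a small fixed $\kappa$, (3.4) and (3.5) give
$$
\Phi(\kappa r)\le\tfrac12\Phi(r)+Cr^\theta Z(r),\qquad Z(r):=|U_r|+2\kappa^{-3/2}\Phi(r)+\|F\|_{L^6}.
$$
Since $|U_{\kappa r}-U_r|\le\kappa^{-3/2}\Phi(r)$, it follows that $Z(\kappa r)\le(1+Cr^\theta)Z(r)$. So $Z\le C\|F\|_{L^6}$ at every scale, and then $\Phi(r)\le Cr^\gamma\|F\|_{L^6}$ for some $\gamma>0$. Campanato's criterion proves ii). □

By Lemma 2.1, the fields $U[I_k]$ and $U[q_k]$ belong locally to $L^2C^\gamma$. We can therefore define two locally Hölder functions near $\Sigma$:
$$
N=\sum_k\int_0^T(n\cdot U[I_k])(n\cdot U[q_k])\,dt,\qquad A=\sum_k\int_0^T(n\times U[I_k])\cdot(n\times U[q_k])\,dt .
$$
Their values on $\Sigma$ do not depend on the extension of $n$. Indeed, replacing $n$ by $\tilde n$ changes $U$ by at most $C|n-\tilde n||U|$. Formula (2.1) becomes
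$$
-g=A+\frac N{D^2}\qquad\text{almost everywhere near }\Sigma.\tag{3.6}
$$

### 3.3 Blurred and sharp contours

**Theorem 3.1.** *Assume (H1) and (H2), and let $(\mu,D)$ solve $(\mathcal P)$.*

*i) If $x_0\in\Sigma$ and $N(x_0)>0$, then $D$ is Hölder continuous near $x_0$, with exponent $\gamma/(\gamma+2)$.*

*ii) Let $\mathcal O\subset\subset\Omega$ be open, with $\partial\mathcal O\cap\Sigma=\emptyset$. If $N<0$ on $\Sigma\cap\mathcal O$, then $D$ takes finitely many values in $\mathcal O$, up to a null set.*

*Proof of i).* Choose coordinates $(x',x_3)$ with $e_3=n(x_0)$, and work in a small neighborhood of $x_0$ where $N\ge N_0>0$. By (R) and Proposition 3.1, every level set whose boundary passes close to $x_0$ is a subgraph $\{x_3<h_\tau(x')\}$ there, with $|\nabla h_\tau|\le1$.

For two such levels $\sigma<\tau$, let $v=h_\sigma-h_\tau\ge0$. We claim that, near $x_0$,
$$
v\ge c(\tau-\sigma)^{1+2/\gamma}.\tag{3.7}
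$$
Fix $x_1=(x_1',h_\tau(x_1'))$, and put $\rho=c_0(\tau-\sigma)^{1/\gamma}$ with $c_0$ small. If $v(x_1')\ge\rho$, the claim holds at $x_1'$. Otherwise both graphs stay within $C\rho$ of $x_1$ over the disc $B'_\rho(x_1')$.

Let $\varphi\ge0$ be a test function in this disc. Replacing $h_\sigma$ by $h_\sigma+\epsilon\varphi$ adds to $E_\sigma$ points where $D\le\sigma$. Replacing $h_\tau$ by $h_\tau-\epsilon\varphi$ removes from $E_\tau$ points where $D>\tau$. Use Lemma 3.1, (3.6) and $N>0$, and let $\epsilon\downarrow0$:
$$
\beta\int\frac{\nabla h_\sigma\cdot\nabla\varphi}{\sqrt{1+|\nabla h_\sigma|^2}}\ge\Big(A(x_1)+\frac{N(x_1)}{\sigma^2}-C\rho^\gamma\Big)\int\varphi,
$$
$$
\beta\int\frac{\nabla h_\tau\cdot\nabla\varphi}{\sqrt{1+|\nabla h_\tau|^2}}\le\Big(A(x_1)+\frac{N(x_1)}{\tau^2}+C\rho^\gamma\Big)\int\varphi.
$$
Subtract these inequalities. If $c_0$ is small enough, we obtain a symmetric, uniformly elliptic matrix field $\mathbb A$ such that
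$$
-\operatorname{div}(\mathbb A\nabla v)\ge\delta:=c(\tau-\sigma)\qquad\text{in }B'_\rho(x_1').
$$

Test this with $\varphi^2/(v+\epsilon)$, where $\varphi$ is a cutoff equal to one on the half disc. This gives
$$
\delta\int\frac{\varphi^2}{v+\epsilon}\le\int\mathbb A\nabla\varphi\cdot\nabla\varphi\le C.
$$
By Jensen's inequality, the mean of $v$ on the half disc is at least $c\delta\rho^2$. The weak Harnack inequality [14, Theorem 8.18] gives $v(x_1')\ge c\delta\rho^2$, which is (3.7).

Now let $x,y$ be near $x_0$ and outside a fixed null set, and take rational levels with $D(y)<\sigma<\tau<D(x)$. The segment $[x,y]$ meets both graphs, so $v\le C|x-y|$ at some point. By (3.7), $\tau-\sigma\le C|x-y|^{\gamma/(\gamma+2)}$. This proves i). □

*Proof of ii).* We compute the second variation on a thin layer. The computation is a curved version of the lamination formula of optimal design [17].

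**Step 1: a second order condition.** Near $\partial\mathcal O$, the function $D$ takes finitely many values. Let $\mathcal Z$ consist of these values together with $a$ and $b$. For $\varphi\in C_c^\infty((a,b)\setminus\mathcal Z)$, put $\xi=\mathbf 1_{\mathcal O}\varphi(D)$. For small $|\epsilon|$, the coefficient $D+\epsilon\xi$ is admissible, and the coarea formula gives
$$
TV(D+\epsilon\xi)=TV(D)+\epsilon\int_a^b\varphi'(\tau)P(E_\tau;\mathcal O)\,d\tau .
$$
This is affine in $\epsilon$, so minimality implies $\mathcal F''[\xi]\ge0$.

Expression (2.2) is continuous under bounded almost everywhere convergence of $\xi$. Therefore, whenever $[\sigma,\tau]\subset(a,b)\setminus\mathcal Z$,
$$
\mathcal F''[\mathbf 1_L]\ge0\qquad\text{for }L=\mathcal O\cap\{\sigma<D\le\tau\}.\tag{3.8}
$$

**Step 2: thin layers.** Suppose that the essential range of $D$ in $\mathcal O$ is infinite. Then there are disjoint intervals $[\sigma_m,\tau_m]$ that avoid $\mathcal Z$, tend monotonically to some $\tau_0$, and whose layers $L_m$ have positive measure.

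The sets $E_{\sigma_m}$ and $E_{\tau_m}$ have a common $L^1$ limit $E$. By (R), their boundaries in $\mathcal O$ converge in $C^1$ to the compact surface $\partial E\cap\mathcal O\subset\Sigma$. For large $m$, $L_m$ is the thin region between them. We construct Lipschitz functions $\Psi_m$ such that
$$
\|\nabla\Psi_m-\mathbf 1_{L_m}n\|_{L^2}+\|\Psi_m\|_{L^2}=o(|L_m|^{1/2}).\tag{3.9}
$$

Given $\epsilon>0$, cover the limit surface by finitely many coordinate cylinders in which $|n-e_3|\le\epsilon$. In each cylinder, $L_m=\{h_{\tau_m}<x_3<h_{\sigma_m}\}$, and $v=h_{\sigma_m}-h_{\tau_m}$ tends to zero in $C^1$. For $\Lambda\ge1$, set
$$
\Psi=\max\Big(0,\ \min\Big(x_3-h_{\tau_m},\ v-\frac{x_3-h_{\sigma_m}}\Lambda\Big)\Big).
$$
Then $0\le\Psi\le v$, and $\nabla\Psi=n+O(\epsilon)$ on $L_m$. Outside $L_m$, the function $\Psi$ is nonzero only on a set of measure at most $\Lambda|L_m|$, and there $|\nabla\Psi|\le|\nabla v|+C/\Lambda$.

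Glue these functions with a partition of unity, then choose $\Lambda$ large, and then $m$ large. The left side of (3.9) is then at most $C\epsilon|L_m|^{1/2}$. A diagonal choice gives (3.9).

**Step 3: the second variation.** We omit the index $k$. Put
$$
\chi=\tau_0^{-2}\,n\cdot U[I],\qquad X=U[I]\times n.
$$
Since $D\to\tau_0$ uniformly on $L_m$, we have $\nabla I=D\chi n+n\times X+o(1)|U[I]|$ there.

Given $\epsilon>0$, choose $\tilde\chi,\tilde X\in C_c^\infty(Q)$ within $\epsilon$ of $\chi,X$ in $L^2L^\infty$ on a neighborhood of $\Sigma\cap\mathcal O$. By (3.9), for large $m$,
$$
\mathbf 1_{L_m}\nabla I=D\nabla(\tilde\chi\Psi_m)+\operatorname{curl}(\Psi_m\tilde X)+G_m,\qquad\|G_m\|_{L^2(Q)}\le C\epsilon|L_m|^{1/2}.
$$
Let $\dot I$ be the derivative in the direction $\mathbf 1_{L_m}$. The curl has no divergence, so
$$
\mathcal L(\dot I+\tilde\chi\Psi_m)=\operatorname{div}G_m+(\nu^{-1}\partial_t\tilde\chi+\mu\tilde\chi)\Psi_m .
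$$
The energy estimate and (3.9), with $\epsilon$ arbitrary, show that
$$
\|\nabla\dot I+\mathbf 1_{L_m}\chi n\|_{L^2(Q)}=o(|L_m|^{1/2}).
$$

Moreover, $\nabla q\in L^2L^\infty$ near $\Sigma\cap\mathcal O$, and $\|\dot p\|_{\mathcal H}^2\le C|L_m|^{3/2}$ by (2.3). Substituting in (2.2) and summing over $k$, we find
$$
\mathcal F''[\mathbf 1_{L_m}]=\frac2{\tau_0^3}\int_{L_m}N+o(|L_m|).
$$
The set $\Sigma\cap\mathcal O$ is compact and $N<0$ on it. So the right side is negative for large $m$, contradicting (3.8). □

## 4 An example

### 4.1 The experiment

Let $\Omega$ be the unit ball. The detectors fill the thickened sphere $\omega=\{R_1<|x|<R_2\}$, where $1<R_1<R_2$. Take $T>R_1+1$, and let $\mathcal B$ be a concentric ball of radius larger than $R_2$ and $T+1$. Set $\Gamma=v_s=1$ and $B=\mathrm{Id}$. Fix $\alpha>0$, and fix $a<b$ satisfying (H2).

There is a single source, $S=\phi_1$, where
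$$
\phi_m(x)=\frac{\sin(m\pi|x|)}{|x|}.
$$
The background consists of the constants $\mu_0=\mu^{\min}$ and $D_0\in(a,b)$, with states $I_0$ and $p_0$. Let $K\xi=\dot p\in\mathcal H$ be the derivative with respect to $D$ at the background.

The wave does not reach $\partial\mathcal B$ before time $T$. For $\mu=\mu_0$, extending $I$ by zero to negative times, we therefore have
$$
p(t,x)=\frac{\mu_0}{4\pi}\int_\Omega\frac{I(t-|x-y|,y)}{|x-y|}\,dy.\tag{4.1}
$$

**Lemma 4.1.** *i) There is $c_1>0$ such that $\|p(\mu_0,c)-p_0\|_{\mathcal H}\ge c_1|c-D_0|$ for every constant $c\in[a,b]$.*

*ii) The operator $K$ is injective on bounded radial functions.*

*Proof.* For a constant coefficient $c$, we have $I=h_c(t)\phi_1$, where
$$
h_c(t)=\nu\int_0^te^{-\nu(\mu_0+c\pi^2)t'}\,dt'.
$$
By (4.1), the integral of $p$ over $(0,T)\times\omega$ has a continuous negative derivative with respect to $c$. This proves i).

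Let $\xi$ be bounded and radial, with $K\xi=0$. Expand the radial distribution $\operatorname{div}(\xi\nabla\phi_1)\in H^{-1}$ as $\sum_mF_m\phi_m$, and put $\ell_m=\nu(\mu_0+D_0m^2\pi^2)$. Solving for $\dot I$ mode by mode gives
$$
\partial_t(\partial_t+\ell_1)\dot I=\nu^2\sum_mF_me^{-\ell_mt}\phi_m\qquad(t>0).
$$
Apply $\partial_t(\partial_t+\ell_1)$ to (4.1) for $\dot p$, with $x\in\omega$ and $|x|+1<t<T$. The mean of $e^{\ell|x-y|}/|x-y|$ over the sphere $|y|=r$ is $e^{\ell|x|}\sinh(\ell r)/(\ell r|x|)$. Integrating in $r$, we obtain
$$
\sum_mF_m\,\frac{(-1)^{m+1}m\sinh\ell_m}{\ell_m(\ell_m^2+m^2\pi^2)}\,e^{-\ell_m(t-|x|)}=0 .
$$
This Dirichlet series is analytic for $t-|x|>1$ and vanishes on an interval. Hence every $F_m$ is zero.

It follows that $r^2\xi\phi_1'$ is constant on $(0,1)$, and the constant is zero because $\xi$ is bounded. Since $\phi_1'<0$ on $(0,1)$, we get $\xi=0$. □

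### 4.2 The linearized problem

For a radial $w_*\in\mathcal H$ and $\lambda>0$, consider
$$
(\mathcal P_\lambda)\qquad\min_{\xi\in BV\cap L^\infty}\ \tfrac12\|K\xi-w_*\|_{\mathcal H}^2+\lambda\,TV(\xi).
$$
By convexity, $\xi$ is a solution if and only if $f_0=\lambda^{-1}K^*(K\xi-w_*)$ satisfies
$$
TV(\xi')+\int_\Omega f_0\xi'\ge0\quad\text{for all }\xi'\in BV\cap L^\infty,\ \text{with equality for }\xi'=\xi.\tag{4.2}
$$
All solutions have the same image $K\xi$, by strict convexity of the squared norm. Rotation invariance then shows that $f_0$ is radial. It is continuous on $\overline\Omega$, since the background state and its adjoint states belong to $L^2W^{2,6}$. Define
$$
\zeta(r)=-\frac1{4\pi r^2}\int_{B_r}f_0,\qquad\text{so that}\qquad\zeta'+\frac{2\zeta}r=-f_0,\quad\zeta(0)=0 .
$$

Testing (4.2) with $\pm\mathbf 1_{B_r}$ and $\pm1$ gives $|\zeta|\le1$ and $\zeta(1)=0$. Conversely, these two conditions imply the inequality in (4.2). Indeed, with $e_r=x/|x|$, integration by parts gives
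$$
TV(\xi')+\int_\Omega f_0\xi'=\int_\Omega d|\nabla\xi'|+\int_\Omega\zeta\,e_r\cdot d\nabla\xi'.\tag{4.3}
$$
A radius where $\zeta=\pm1$ is an interior extremum of $\zeta$. Therefore
$$
-f_0(r)=\pm\frac2r\qquad\text{whenever }\zeta(r)=\pm1.\tag{4.4}
$$

We now select a ball whose contour is recovered exactly by $(\mathcal P_\lambda)$. The construction is that of a ground state in the sense of [3].

**Lemma 4.2.** *There are $R\in(0,1)$, $\lambda_*>0$ and $c_*\in\mathbb R$ such that, for $w_*=K\mathbf 1_{B_R}$ and $0<\lambda<\lambda_*$, the unique solution of $(\mathcal P_\lambda)$ is*
$$
\xi_\lambda=\Big(1-\frac\lambda{\lambda_*}\Big)\mathbf 1_{B_R}+\frac\lambda{\lambda_*}\,c_* .
$$
*Moreover, $\zeta(R)=1$ and $|\zeta(r)|<1$ for $r\ne R$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $(K1)^\perp$, and set
$$
k_r=\frac{\Pi K\mathbf 1_{B_r}}{4\pi r^2}.
$$
By (2.3), $k_r$ is continuous in $r$ and $\|k_r\|\le Cr^{1/4}$. Also $k_1=0$. By Lemma 4.1, the vectors $k_r$ with $0<r<1$ are nonzero and pairwise linearly independent.

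Choose $R$ to maximize $\|k_r\|$, and put
$$
\lambda_*=4\pi R^2\|k_R\|^2,\qquad c_*=\frac{\langle K\mathbf 1_{B_R},K1\rangle}{\|K1\|^2}.
$$
Then $K\xi_\lambda-w_*=-\lambda k_R/\|k_R\|^2$. The associated function $f_0$ is radial, and
$$
\zeta(r)=\frac{\langle k_r,k_R\rangle}{\|k_R\|^2}.
$$
The assertions about $\zeta$ follow from the Cauchy–Schwarz inequality. By (4.3), condition (4.2) holds, so $\xi_\lambda$ is a solution.

Any other solution has the same $f_0$. By (4.3), its gradient is supported on $\partial B_R$, so it is radial. It has the same image under $K$, and hence equals $\xi_\lambda$. □

### 4.3 Weak inclusions

**Proposition 4.1.** *Let $w_*\in\mathcal H$ be radial, $\lambda>0$ and $\eta_j\downarrow0$. Let $(\mu_j,D_j)$ solve $(\mathcal P)$ with*
$$
\beta_j=\lambda\eta_j,\qquad p_j^{\rm obs}=p_0+\eta_jw_*+o(\eta_j)\quad\text{in }\mathcal H .
$$

*i) The functions $\xi_j=(D_j-D_0)/\eta_j$ are bounded in $BV\cap L^\infty$, and their $L^1$ cluster points solve $(\mathcal P_\lambda)$.*

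*ii) If $x_j\in\Sigma_j$ and $x_j\to x\in\overline\Omega$, then $0<|x|<1$, $|\zeta(|x|)|=1$, and*
$$
\frac{N_j(x_j)}{\beta_j}\longrightarrow\frac{2D_0^2}{|x|}\,\zeta(|x|).
$$

Neither the data $p_j^{\rm obs}$ nor the minimizers are assumed to be radial. It suffices to argue along subsequences.

*Proof.* **Step 1: bounds.** Compare $(\mu_j,D_j)$ with $(\mu_0,D_0)$, and use $\mu_j^2-\mu_0^2\ge2\mu_0(\mu_j-\mu_0)\ge0$. The residuals $z_j$ and the controls satisfy
$$
\|z_j\|_{\mathcal H}\le C\eta_j,\qquad\|\mu_j-\mu_0\|_{L^1}\le C\eta_j^2,\qquad TV(D_j)\le C\eta_j .
$$
In particular $\|\mu_j-\mu_0\|_{L^{3/2}}\le C\eta_j^{4/3}$.

By (2.3), $f_j=g_j/\beta_j$ is bounded in $L^4$. The constants in Lemma 3.1, (R) and Proposition 3.1 are thus independent of $j$. Every nontrivial level set has perimeter at least $c$, so the coarea formula bounds the oscillation of $D_j$ by $C\eta_j$.

If $c_j$ is the mean of $D_j$, then (2.4) gives $\|p(\mu_0,c_j)-p_0\|_{\mathcal H}\le C\eta_j$. Lemma 4.1 yields $|c_j-D_0|\le C\eta_j$. Hence $\xi_j$ is bounded in $BV\cap L^\infty$.

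**Step 2: the limit problem.** Suppose that $\xi_j\to\xi$ in $L^1$, and hence in $L^{4/3}$. By (2.3), (2.4) and Taylor's formula,
$$
z_j/\eta_j=K\xi_j-w_*+o(1)\longrightarrow K\xi-w_*\quad\text{in }\mathcal H .
$$
The energy estimates give $I_j\to I_0$ and $q_j/\beta_j\to q_0$ in $L^2H^1$. Here $q_0$ is the background adjoint state driven by $(K\xi-w_*)/\lambda$. Consequently
$$
f_j\longrightarrow f_0=-\int_0^T\nabla I_0\cdot\nabla q_0\,dt\quad\text{in }L^1 .
$$
Take $D'=D_0+\eta_j\xi'$ in (3.1), divide by $\eta_j$, and pass to the limit. We get $\int f_0(\xi'-\xi)+TV(\xi')-TV(\xi)\ge0$, which is equivalent to (4.2). This proves i).

**Step 3: the level surfaces.** By continuity of $N_j$, we may assume that $x_j$ lies on the boundary of a level set $E^j$ of $D_j$. Comparison with the empty set gives $P(E^j)+\int_{E^j}f_j\le0$. So a subsequence converges in $L^1$ to a set $E$ with $P(E)+\int_Ef_0\le0$.

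By (4.3), the reduced boundary of $E$ lies in $\{|\zeta|=1\}$, and its outer normal is $\zeta e_r$. By (3.2), both $E$ and $\Omega\setminus E$ have positive measure in every ball centered at $x$. Hence $|\zeta(|x|)|=1$, and so $0<|x|<1$. Property (R) now gives $n_j(x_j)\to\zeta(|x|)\,x/|x|$.

**Step 4: the fluxes.** On a fixed ball around $x$, a subsequence of the extended normals converges uniformly. The fields $U[I_j]$ and $U[q_j]/\beta_j$ are bounded in $L^2C^\gamma$ there, and they converge in $L^2L^2$ by Step 2. By interpolation they converge in $L^2C^0$. Since $I_0$ is radial,
$$
\frac{N_j(x_j)}{\beta_j}\longrightarrow D_0^2\int_0^T\partial_rI_0\,\partial_rq_0\,(t,x)\,dt=-D_0^2f_0(x).
$$
Formula (4.4) completes the proof. □

**Theorem 4.1.** *Consider the experiment of Section 4.1, with $R$, $\lambda_*$ and $\xi_\lambda$ as in Lemma 4.2. For every $\lambda\in(0,\lambda_*)$ and $\delta>0$, there is $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $\beta=\lambda\eta$, and suppose that*
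$$
D^\dagger=D_0\pm\eta\xi^\dagger,\qquad|\xi^\dagger|\le1,\qquad\|\xi^\dagger-\mathbf 1_{B_R}\|_{L^1}\le\eta_0,
$$
$$
\|p^{\rm obs}-p(\mu_0,D^\dagger)\|_{\mathcal H}\le\eta_0\,\eta .
$$
*Then every solution $(\bar\mu,\bar D)$ of $(\mathcal P)$ satisfies*
$$
\|\bar D-(D_0\pm\eta\xi_\lambda)\|_{L^1}\le\delta\eta,\qquad\Sigma\subset\{\,||x|-R|<\delta\,\}.
$$
*Furthermore:*

*i) with the sign $+$, the coefficient $\bar D$ is Hölder continuous on $\overline\Omega$;*

*ii) with the sign $-$, it takes finitely many values.*

*Proof.* We may assume that $\delta<\min(R,1-R)$. If the theorem fails, there is a sequence of counterexamples with a fixed sign and with $\eta_0\to0$. By Taylor's formula and (2.3), their data have the form required in Proposition 4.1, with $w_*=\pm K\mathbf 1_{B_R}$.

Changing the sign of $w_*$ changes the signs of $\xi_\lambda$ and $\zeta$. Lemma 4.2 and Proposition 4.1 therefore give $\xi_j\to\pm\xi_\lambda$ in $L^1$. They also show that, for large $j$, the set $\Sigma_j$ lies in the shell $\mathcal O=\{||x|-R|<\delta\}$ and $\pm N_j>0$ on $\Sigma_j$.

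The coefficient $D_j$ is constant on each of the two components of $\Omega\setminus\mathcal O$. With the sign $+$, apply Theorem 3.1 i) at every point of $\Sigma_j$. With the sign $-$, apply Theorem 3.1 ii) in $\mathcal O$. In both cases all the conclusions hold for large $j$, a contradiction. □

**Remark 4.1.** Taking $\xi^\dagger=\mathbf 1_{B_R}$, the sign $+$ and exact data gives a sharp inclusion whose reconstructions have no discontinuity anywhere. Taking a smooth $\xi^\dagger$ and the sign $-$ gives a smooth medium whose reconstructions vary only through jumps.

In both cases $\bar D$ is nonconstant once $\delta$ is small. Since $\xi_\lambda\to\mathbf 1_{B_R}$ as $\lambda\to0$, the relative $L^1$ error can be made arbitrarily small by choosing first $\lambda$ and $\delta$, and then $\eta_0$.

**Remark 4.2.** The choice $\mu_0=\mu^{\min}$ serves only to control $\mu_j$ in Step 1 of Proposition 4.1. If the absorption is known, as in a reduced problem where only $D$ is sought, the same proof works for any constant $\mu_0>0$.

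## 5 Conclusion

The existence theorem of [4] cannot be strengthened to say that optimal diffusion coefficients keep the contours of the medium, nor that they introduce no new ones. Under (H1) and (H2), the sign of a flux correlation controls whether a transition is blurred or sharp, in the sense of Theorem 3.1. In the example, this sign is the sign of the contrast.

Several questions remain. We have not treated ratios $D^{\max}/D^{\min}$ beyond (H2), points where $N=0$, or the limit $\beta\to0$ at fixed contrast. The Hölder exponent in Theorem 3.1 is not claimed to be optimal, and the exact width of the blurred layer is not determined. It would also be useful to know whether another penalty can provide the compactness needed in [4] while keeping contours of both signs.

## References

[1] A. Alalabi, L. Bociu and P. Manns, *Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$*, arXiv:2606.17788.

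[2] L. Ambrosio and G. Buttazzo, *An optimal design problem with perimeter penalization*, Calc. Var. Partial Differential Equations **1** (1993), 55–69.

[3] M. Benning and M. Burger, *Ground states and singular vectors of convex variational regularization methods*, Methods Appl. Anal. **20** (2013), 295–334.

[4] M. Bergounioux, X. Bonnefond, T. Haberkorn and Y. Privat, *An optimal control problem in photoacoustic tomography*, Math. Models Methods Appl. Sci. **24** (2014), 2525–2548.

[5] M. Bergounioux and E. L. Schwindt, *On the uniqueness and stability of an inverse problem in photo-acoustic tomography*, J. Math. Anal. Appl. **431** (2015), 1138–1152.

[6] V. Caselles, A. Chambolle and M. Novaga, *The discontinuity set of solutions of the TV denoising problem and some extensions*, Multiscale Model. Simul. **6** (2007), 879–894.

[7] V. Caselles, A. Chambolle and M. Novaga, *Regularity for solutions of the total variation denoising problem*, Rev. Mat. Iberoam. **27** (2011), 233–252.

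[8] A. Chambolle, V. Duval, G. Peyré and C. Poon, *Geometric properties of solutions to the total variation denoising problem*, Inverse Problems **33** (2017), 015002.

[9] A. Chambolle and M. Łasica, *Inclusion and estimates for the jumps of minimizers in variational denoising*, arXiv:2312.01900.

[10] M. Chipot, D. Kinderlehrer and G. Vergara Caffarelli, *Smoothness of linear laminates*, Arch. Rational Mech. Anal. **96** (1986), 81–96.

[11] C. Clason, F. Kruse and K. Kunisch, *Total variation regularization of multi-material topology optimization*, ESAIM Math. Model. Numer. Anal. **52** (2018), 275–303.

[12] Y. De Castro, V. Duval and R. Petit, *Exact recovery of the support of piecewise constant images via total variation regularization*, arXiv:2307.03709.

[13] H. Dong, *Gradient estimates for parabolic and elliptic systems from linear laminates*, Arch. Ration. Mech. Anal. **205** (2012), 119–149.

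[14] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[15] J. A. Iglesias, G. Mercier and O. Scherzer, *A note on convergence of solutions of total variation regularized linear inverse problems*, Inverse Problems **34** (2018), 055011.

[16] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa **17** (1963), 189–206.

[17] F. Murat and L. Tartar, *Calculus of variations and homogenization*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997.

[18] I. Tamanini, *Regularity results for almost minimal oriented hypersurfaces in $\mathbb R^n$*, Quaderni del Dipartimento di Matematica dell'Università di Lecce, 1984.

[19] T. Valkonen, *The jump set under geometric regularization. Part 1: Basic technique and first-order denoising*, SIAM J. Math. Anal. **47** (2015), 2587–2629.
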